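\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Reg}{\mathcal{R}^{(\ell)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Price}{Price}

\title{Calibeating at the Exact Minimax Rate for Every Proper Loss:\\ A Phase Transition in the Number of Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a forecaster gives up by calibeating without knowing the loss. With $d$ outcomes, $T$ rounds and $N$ bins, the answer changes at $N=T^{(d-1)/(d+1)}$. When $N$ exceeds this value by a polylogarithmic factor, a single sequence of forecasts has regret at most $1+o(1)$ times the minimax calibeating regret of each proper loss. The guarantee holds with high probability for all proper losses at once, including unbounded and discontinuous ones, and the forecaster runs in polynomial time for fixed $d$. The best previous guarantee for all proper losses loses a factor of order $d\log T$ and holds in expectation. When $N$ is polynomially below the threshold, every forecaster loses an unbounded factor. So does every forecaster that treats the bins separately, whenever $T/N\to\infty$. Thus U-calibeating is strictly easier than the U-calibration problem to which it has been reduced. We also identify the minimax calibeating regret of every proper loss to first order, and show that every proper loss obeys a Bernstein condition calibrated to its own minimax regret.
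\end{abstract}

\section{Introduction}

Suppose that a reference forecaster predicts $T$ outcomes from a set of size $d$, and that its forecasts fall into $N$ bins. Under a proper loss, its \emph{refinement score} is the loss of the best constant forecast in each bin, chosen in hindsight. The rest of its loss is its \emph{calibration score}. \citet{FH23} showed that a second forecaster can recover almost all of the calibration score online, which they called \emph{calibeating}. We call the part that is not recovered the calibeating regret. Its minimax value, for a forecaster who knows the loss $\ell$, is denoted $V_{N,T}(\ell)$.

Forecasts usually serve many users, each with a different loss. \citet{FGM26} therefore introduced \emph{U-calibeating}, in which one sequence of forecasts must calibeat under a whole class of losses, and they set the goal of giving each loss its own optimal regret. They run a loss-agnostic learner, that is, a U-calibration algorithm, inside each bin, and obtain logarithmic regret per bin for Lipschitz and Tsallis losses. The strongest general U-calibration algorithm now known is within a factor $O(d\log T)$ of minimax for every proper loss, in expectation \citep{FLMS26b}.

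We show that the goal can be met exactly, with leading constant one and for all proper losses, by no longer treating the bins separately. The reason is simple. Every loss has a nearly minimax strategy that looks only at the outcome counts in the current bin. These strategies conflict with one another. But when there are many bins, the same counts recur, and one can learn which outcomes follow them. The resulting forecast is as good as every strategy based on counts, under every loss. In other words, we treat the counts as a second reference forecaster and calibeat that one.

Our contributions are as follows.
\begin{itemize}
\item A randomized polynomial-time forecaster whose regret, with high probability and simultaneously for all proper losses $\ell$, is at most $(1+o(1))V_{N,T}(\ell)$ whenever $N\ge T^{(d-1)/(d+1)}\log^8T$ (Theorem~\ref{thm:main}). It extends to exponentially many reference forecasters, and it can be made calibrated itself (Corollary~\ref{cor:ext}).
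\item A proof that the exponent $(d-1)/(d+1)$ is sharp. Below it, every forecaster loses a factor $\Omega(\log\log T)$ on some Lipschitz loss. Forecasters that work bin by bin lose $\Omega(\log\log(T/N))$ for every $N$ (Theorem~\ref{thm:lower}).
\item A formula for $V_{N,T}(\ell)$ with relative error $O(N^{-1/3})$, uniformly over proper losses (Proposition~\ref{prop:value}).
\item A Bernstein condition that holds for every proper loss (Lemma~\ref{lem:bernstein}).
\end{itemize}

The favorable regime arises naturally when continuous forecasts are binned. A mesh $\varepsilon$ gives about $\varepsilon^{-(d-1)}$ bins. Balancing this against an approximation error of order $T\varepsilon$, as in \citet[Section 6]{FGM26}, gives $N\approx T^{(d-1)/d}$, which is above the threshold.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} computes the minimax regret and states the key lemma, which compresses the counts into few cells. Section~\ref{sec:regret} builds the forecaster, and Section~\ref{sec:calibeating} gives the main theorems. The key lemma is proved in Section~\ref{sec:cells}, and Section~\ref{sec:discussion} lists open questions. The lower bounds are proved in the appendix.

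\section{Problem Setup}\label{sec:setup}

Throughout, $d\ge2$ is fixed, and constants may depend on $d$ but never on the loss. We assume $1\le N\le T$ and put $n=T/N$. For $x\in\R_+^d$, let $|x|=\sum_jx_j$. Functions of vectors, such as $f^2$ and $\sqrt p$, act coordinatewise, and $\odot$ is the coordinatewise product.

\paragraph{Proper losses.}
For a measurable loss $\ell:\Delta_d\times[d]\to[0,\infty]$, write $\ell(p)=(\ell(p,y))_{y\in[d]}$. We call $\ell$ \emph{proper} if $\ip{q}{\ell(q)}$ is finite and at most $\ip{q}{\ell(p)}$ for all $p,q\in\Delta_d$, with $0\cdot\infty=0$. We assume $\ell(\e_y,y)=0$. Subtracting $\ell(\e_y,y)$ from any proper loss with finite Bayes risk gives this normalization and nonnegativity, and changes no regret.

For $x\in\R_+^d\setminus\{0\}$ put $\ell(x)=\ell(x/|x|)$. For $x,x'\in\R^d_+$, define the entropy and, when $x\neq0$, the Bregman divergence by
\[
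H(x)=\min_{p\in\Delta_d}\ip{x}{\ell(p)},\qquad D(x',x)=\ip{x'}{\ell(x)}-H(x').
\]
The minimum is attained at $x/|x|$. The function $H$ is concave, positively homogeneous, superadditive and nondecreasing, and $H(\e_y)=0$. It is bounded on $\Delta_d$, because $\ell(x,j)<\infty$ whenever $x_j>0$. The divergence is nonnegative and convex in $x'$.

A vector $a\in\R_+^d$ is a \emph{superprediction} if $\ip{x}{a}\ge H(x)$ for all $x\in\R_+^d$. Every finite $\ell(p)$ is one. For $\theta\in\Delta_d$ and $0<\kappa<1/d$, we write $\theta^\kappa=(1-d\kappa)\theta+\kappa\mathbf 1$.

\paragraph{Calibeating.}
The forecaster knows $N$ and $T$. In round $t$ it sees the bin $B_t\in[N]$ of the reference forecast $q_t$, draws a forecast $p_t$, and then sees the outcome $y_t$. An adaptive adversary chooses bins and outcomes knowing the past, but not the current draw. Let $S_B=\sum_{t:B_t=B}\e_{y_t}$. The refinement score is $\sum_BH(S_B)$, and the \emph{calibeating regret} is
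\[
\Reg=\sum_{t=1}^T\ell(p_t,y_t)-\sum_{B=1}^NH(S_B).
\]
So the forecaster beats the reference by $\sum_t\ell(q_t,y_t)-\sum_BH(S_B)$, less $\Reg$. When each bin holds one forecast value, the first quantity is the usual calibration score. Otherwise it also includes the binning error.

\paragraph{The price of not knowing the loss.}
Let $V_{N,T}(\ell)$ be the infimum over forecasters of the maximum of $\E\,\Reg$ over fixed sequences of bins and outcomes. Let $\Price(N,T)$ be the infimum of those $\rho$ for which a single forecaster has $\E\,\Reg\le\rho V_{N,T}(\ell)$ for every proper loss and every fixed sequence. Clearly $\Price(N,T)\ge1$.

\section{Background and Related work}\label{sec:related}

\paragraph{Calibeating.}
\citet{FH23} treated the Brier and log losses. \citet{FGM26} and \citet{CHJL26} independently reduced calibeating under general proper losses to regret minimization in each bin. For a known loss, Chen et al.\ bound $V_{N,T}$ above by $N\alpha(T/N)$, for any concave regret bound $\alpha$ valid at all horizons, and below by $NV_{1,\lfloor T/N\rfloor}$. Proposition~\ref{prop:value} sharpens this equivalence, and our two theorems show that it breaks down for an unknown loss. \citet{FH26} calibeat uniformly over bounded proper losses, without rates adapted to each loss. Several reference forecasters are handled for a fixed loss by \citet{LNPR22} and \citet{CHJL26}, and for all bounded losses by \citet{FH26} through the product of the binnings. Our threshold also appears in these works, as the rate $\tilde O(T^{(d-1)/(d+1)})$ achieved for the forecaster's own Brier calibration score.

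\paragraph{U-calibration.}
This is the case $N=1$. It was introduced by \citet{KLST23}, and \citet{LSS24} found the optimal expected regret $\sqrt{dT}$ over bounded losses. \citet{FLMS26a} and \citet{Dew26} also obtain logarithmic regret for smooth losses with the same forecaster. The closest work is \citet{FLMS26b}, which proves the factor $O(d\log T)$ for all proper losses and leaves exact optimality open. They control the local behavior of a loss by its regret on i.i.d.\ outcomes. Lemmas~\ref{lem:flat} and~\ref{lem:size} are elementary versions of that idea.

\paragraph{Techniques.}
Pooling parallel decision problems goes back to \citet{Rob51}. Our value formula adapts the dual view of regret of \citet{AABR09} to a random horizon. The forecaster is an instance of defensive forecasting against experts who each bring their own loss \citep{CV09}, with a minimax step as in \citet{LNPR22} and the volume argument of \citet{BK99}. Bernstein conditions are a standard route to fast rates \citep{EGMRW15}. The randomly shifted grids of Section~\ref{sec:cells} are a form of dithered quantization.

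\section{Analysis framework}\label{sec:framework}

\subsection{The minimax regret of a known loss}

An \emph{episode} is a random outcome sequence $(Y_t)$, adapted to a filtration $(\mathcal F_t)_{t\ge0}$ on a finite probability space, together with a bounded stopping time $\tau\ge0$. Let $\theta_t$ be the law of $Y_t$ given $\mathcal F_{t-1}$, and let $S_\tau=\sum_{t\le\tau}\e_{Y_t}$. The episode has \emph{length} $\E\tau$ and \emph{gain} $\E[\sum_{t\le\tau}H(\theta_t)-H(S_\tau)]$. For real $m\geq0$, define
\[
v(m)=\sup\{\text{gain of an episode of length at most }m\}.
\]
This function is finite and nondecreasing, with $v(0)=0$. It is concave, since episodes can be mixed using $\mathcal F_0$. One-round episodes show that $H\le v(1)$ on $\Delta_d$.

Let $\lambda\ge0$ be a supergradient of $v$ at $n$, and let $W=v(n)-\lambda n$. Then $v(m)-\lambda m\le W$ for all $m$, and in particular $W\ge0$. For $x\in\R_+^d$, define
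\[
U(x)=\sup_{\text{episodes}}\E\Big[\sum_{t\le\tau}\big(H(\theta_t)-\lambda\big)-H(x+S_\tau)\Big],
\qquad a^\star_y(x)=\lambda+U(x)-U(x+\e_y).
\]
As a supremum of convex functions, $U$ is convex. The empty episode and superadditivity give
\begin{equation}\label{eq:U}
-H(x)\le U(x)\le W-H(x).
\end{equation}
Drawing one outcome from $\theta$ and continuing nearly optimally gives $U(x)\ge H(\theta)-\lambda+\sum_y\theta_yU(x+\e_y)$. Hence $a^\star(x)$ is a superprediction.

\begin{proposition}\label{prop:value}
For every proper loss, $\big(1-O(N^{-1/3})\big)Nv(n)\le V_{N,T}(\ell)\le Nv(n)$.
\end{proposition}

\begin{proof}
We prove the upper bound here and the lower bound in Appendix~\ref{app:value}. Let $a$ be a superprediction. For every $\theta\in\Delta_d$,
\[
(1-d\kappa)\ip{\theta}{\ell(\theta^\kappa)}\le H(\theta^\kappa)\le\ip{\theta^\kappa}{a}.
\]
Letting $\kappa\to0$ shows that $\inf_p\ip{\theta}{\ell(p)-a}\le0$, where $p$ ranges over interior points. By the minimax theorem, for each $\epsilon>0$ some random forecast has $\E\,\ell(p,y)\le a_y+\epsilon$ for all $y$. Use this forecast with $a=a^\star(c)$, where $c$ counts the past outcomes in the current bin. The values $a^\star_{y_t}(c)$ in bin $B$ telescope to
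\[
\lambda|S_B|+U(0)-U(S_B)\le\lambda|S_B|+W+H(S_B).
\]
The expected regret is therefore at most $\lambda T+NW+\epsilon T=Nv(n)+\epsilon T$.
\end{proof}

\subsection{From many bins to few cells}

Our accuracy parameter is
\begin{equation}\label{eq:K}
K=\big(N/T^{(d-1)/(d+1)}\big)^{1/7},\qquad\text{so that}\qquad N=K^7(K^7n)^{(d-1)/2}.
\end{equation}
For the upper bounds we assume $K\ge C\log(2T/\delta)$, where $\delta\in(0,1)$ is a failure probability and $C$ is a sufficiently large constant.

If $v(n)=0$, then $H\equiv0$, every interior forecast has zero loss, and there is nothing to prove. Otherwise we rescale the loss, in the analysis only, so that
\begin{equation}\label{eq:norm}
v(n)=1.\qquad\text{Then}\quad v(m)\le\max\{1,m/n\},\quad \lambda+W\le1,\quad \lambda T+NW=N.
\end{equation}

Let $L=\lceil Kn\rceil$. Divide the rounds of each bin into consecutive \emph{runs} of $L$ rounds, the last possibly shorter. There are at most $N+T/L\le(1+1/K)N$ runs. The \emph{state} $c_t$ is the vector of outcome counts in the current run before round $t$. It lies in $\mathcal C=\{c\in\mathbb Z_+^d:|c|<L\}$.

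There are about $L^d$ states, too many to learn from $N$ bins near the threshold. The next lemma reduces their number to $n^{(d-1)/2}$, up to powers of $K$, without affecting the leading constant of any loss.

\begin{lemma}\label{lem:cells}
There are an integer $M=O(N/K^6)$ and a family $\mathcal P$ of $T^{O(1)}$ maps $\iota:\mathcal C\to[M]$, independent of the loss and computable in polynomial time, with the following property. For every proper loss with $v(n)=1$ and every sequence of bins and outcomes, there exist $\iota\in\mathcal P$ and $x_1,\dots,x_M\in\R_+^d$ with $|x_i|\le2L$ such that
\[
\sum_{t=1}^Ta^\star_{y_t}\big(x_{\iota(c_t)}\big)\le\sum_BH(S_B)+N+O(N/K).
\]
\end{lemma}

The proof is in Section~\ref{sec:cells}. It remains to compete with every table of $M$ superpredictions, for all losses at once, with regret $O(N/K)$.

\section{Regret bounds}\label{sec:regret}

\subsection{Regularity of an arbitrary proper loss}

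A regret bound in terms of the range of the loss would be far too weak. We show instead that $v$ controls the curvature, the size and the variance of the loss. Let $s(u)=\min\{u,\sqrt u\}$.

\begin{lemma}\label{lem:flat}
Let $x\in\R_+^d$ and $x_j>0$. Then $D(x+z\e_j,x)\le v(|x|)$ whenever $|z|\le s(x_j)/4$. If $x_j=1$, then also $D(x-\e_j,x)\le3v(|x|)$.
\end{lemma}

\begin{proof}
Draw a $\mathrm{Poisson}(|x|)$ number of i.i.d.\ outcomes from $x/|x|$. Their counts $S$ are independent Poisson variables with mean vector $x$. Truncating the number of outcomes gives episodes of length at most $|x|$. Passing to the limit, $\E D(S,x)=H(x)-\E H(S)\le v(|x|)$.

Put $\varphi(z)=D(x+z\e_j,x)$ and $Z=S_j-x_j$. Jensen's inequality, conditionally on $S_j$, gives $\E\varphi(Z)\le v(|x|)$. The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. Thus $\varphi(Z)=\varphi(Z_+)+\varphi(-Z_-)$, and Jensen's inequality gives $\varphi(\pm\E|Z|/2)\le v(|x|)$. By H\"older's inequality,
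\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}=\frac{x_j}{\sqrt{1+3x_j}}\ge\frac{s(x_j)}2.
\]
The first claim follows by convexity. The second holds because $\Pr(Z=-1)=1/e$ when $x_j=1$.
\end{proof}

\begin{lemma}\label{lem:size}
If $v(n)=1$, then for all $p\in\Delta_d$ with $p_j>0$ and all $x\in\R_+^d$,
\[
\ell(p,j)=O\Big(\log\frac2{p_j}+\frac1{np_j}\Big),\qquad a^\star_j(x)=O\Big(\log(|x|+2)+\frac{|x|}n\Big).
\]
\end{lemma}

\begin{proof}
If $p_j\ge1/2$, then $\ell(p,j)\le2H(p)\le2$. Otherwise let $w=p/p_j$ and $w'=w+\e_j/8$. Lemma~\ref{lem:flat} and two uses of properness give
\begin{align*}
H(w)+\tfrac14\ell(w,j)-v(1/p_j)&\le H(w+\e_j/4)\le H(w')+\tfrac18\ell(w',j)\\
&\le H(w)+\tfrac18\ell(w,j)+\tfrac18\ell(w',j).
\end{align*}
Hence $\ell(p,j)\le\ell(w',j)+8+8/(np_j)$. Passing from $p$ to $w'/|w'|$ multiplies the odds of $j$ by $9/8$. After $O(\log(2/p_j))$ such steps, the probability of $j$ is at least $1/2$. The inverse odds decrease geometrically, so summing over the steps gives the first bound.

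By \eqref{eq:U} and \eqref{eq:norm}, $a_j^\star(x)\le1+H(x+\e_j)-H(x)$. Let $x'$ be $x$ with its $j$th coordinate replaced by $1$. By concavity,
\[
H(x+\e_j)-H(x)\le H(x')-H(x'-\e_j)=\ell(x',j)+D(x'-\e_j,x').
\]
Now apply the first bound and Lemma~\ref{lem:flat}, using $|x'|\le|x|+1$.
\end{proof}

\begin{lemma}[Bernstein condition]\label{lem:bernstein}
Let $v(n)=1$, let $p$ be an interior point of $\Delta_d$, and let $a$ be a superprediction. Put $f=\ell(p)-a$ and $\epsilon=-\ip pf\ge0$. If $\Lambda\ge\max\{8,\|f\|_\infty\}$, then
\[
\ip p{f^2}\le8d\Lambda\,(\epsilon+1/n).
\]
\end{lemma}

\begin{proof}
Let $m=1/(\epsilon+1/n)$ and $x=mp$. Then $m\le n$ and $m\epsilon\le1$. For $z=\pm s(x_j)/4$, the definition of a superprediction and Lemma~\ref{lem:flat} give
\[
zf_j-m\epsilon=\ip{x+z\e_j}f\le D(x+z\e_j,x)\le v(m)\le1.
\]
So $|f_j|\le8/s(x_j)$. If $x_j\ge1$, then $x_jf_j^2\le64\le8\Lambda$. If $x_j<1$, then $x_jf_j^2\le8|f_j|\le8\Lambda$. Sum over $j$ and divide by $m$.
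\end{proof}

\subsection{One forecaster for all losses}

Set
\[
\kappa=\frac1{K^2n},\qquad\zeta=\frac1{K^2\sqrt n},\qquad\eta=\frac1{K^3}.
\]
Let $\mathcal G$ be a $\zeta$-net of $\{p\in\Delta_d:\min_jp_j\ge\kappa\}$, contained in that set, for the distance $\|\sqrt p-\sqrt q\|_2$. Square roots of probability vectors lie on a sphere of dimension $d-1$, so we can take $|\mathcal G|=O(\zeta^{-(d-1)})=O(N/K^6)$. By Lemma~\ref{lem:size}, there is a constant $C_0\ge8$ such that every loss with $v(n)=1$ satisfies
\[
\ell(p,y)\le C_0K^2\quad(p\in\mathcal G),\qquad a^\star_y(x)\le C_0K\quad(|x|\le2L).
\]

Put $\gamma=40dC_0/(Kn)$. Let $\mathcal A$ be the set of pairs of tables
\[
b\in[0,C_0K^2]^{\mathcal G\times[d]},\qquad a\in[0,C_0K]^{[M]\times[d]}
\]
whose rows satisfy
\begin{equation}\label{eq:body}
\ip p{f+5\eta f^2}\le\gamma\qquad\text{for all }p\in\mathcal G,\ i\in[M],\text{ where }f=b_p-a_i.
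\end{equation}
The set $\mathcal A$ is defined without reference to a loss. It is a convex body of dimension $k=O(N/K^6)$, and it contains the cube $[0,\gamma/2]^k$.

\begin{lemma}\label{lem:member}
Let $v(n)=1$. If $b_p=\ell(p)$ for all $p\in\mathcal G$, and each $a_i$ is a superprediction with entries at most $C_0K$, then $(b,a)\in\mathcal A$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bernstein} with $\Lambda=C_0K^2$. The left side of \eqref{eq:body} is at most $-\epsilon+(40dC_0/K)(\epsilon+1/n)$. This is at most $\gamma$ because $K\ge40dC_0$.
\end{proof}

If the law of the next outcome were known, one grid point would serve every member of $\mathcal A$.

\begin{lemma}\label{lem:response}
For every $\theta\in\Delta_d$ there is $p\in\mathcal G$ such that $\ip\theta{e^{\eta(b_p-a_i)}}\le1+4\eta\gamma$ for all $(b,a)\in\mathcal A$ and all $i\in[M]$.
\end{lemma}

\begin{proof}
Let $q=\theta^\kappa$, and choose $p\in\mathcal G$ with $\|\sqrt p-\sqrt q\|_2\le\zeta$. Since $\zeta\le\sqrt\kappa\le\sqrt{p_j}$, we have $\sqrt{q_j}\le2\sqrt{p_j}$. Put $f=b_p-a_i$ and $Q=\ip p{f^2}$. Then $\ip q{f^2}\le4Q$, and the Cauchy--Schwarz inequality gives
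\[
\ip{q-p}f=\sum_j(\sqrt{q_j}-\sqrt{p_j})(\sqrt{q_j}+\sqrt{p_j})f_j\le3\zeta\sqrt Q\le\eta Q+\frac9{4Kn}.
\]
We have $\eta\|f\|_\infty\le1$, and $e^u\le1+u+u^2$ for $u\le1$. With \eqref{eq:body}, this yields
\[
\ip q{e^{\eta f}-\mathbf 1}\le\eta\Big(\ip pf+5\eta Q+\frac9{4Kn}\Big)\le\eta\Big(\gamma+\frac9{4Kn}\Big).
\]
Finally, $e^{\eta f_j}-1\ge\eta f_j\ge-\eta C_0K$. Therefore
\[
(1-d\kappa)\ip\theta{e^{\eta f}-\mathbf 1}\le\eta\Big(\gamma+\frac9{4Kn}+\frac{dC_0}{Kn}\Big)\le2\eta\gamma,
\]
and the claim follows from $d\kappa\le1/2$.
\end{proof}

\paragraph{The forecaster.}
With $\iota$ uniform on $\mathcal P$ and $(b,a)$ uniform on $\mathcal A$, define
\[
\Phi_t=\E_{\iota,(b,a)}\exp\Big(\eta\sum_{r=1}^t\big(b_{p_r,y_r}-a_{\iota(c_r),y_r}\big)\Big).
\]
Let $\Phi_t(p,y)$ be the value that $\Phi_t$ would take if $(p_t,y_t)=(p,y)$. It is known once the bin of round $t$ is revealed. The forecaster draws $p_t$ from a distribution
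\begin{equation}\label{eq:alg}
\pi_t\in\operatorname*{arg\,min}_{\pi\in\Delta(\mathcal G)}\ \max_{y\in[d]}\ \sum_{p\in\mathcal G}\pi(p)\,\Phi_t(p,y).
\end{equation}

\begin{proposition}\label{prop:tables}
Against any adaptive adversary, with probability at least $1-\delta$, the forecaster \eqref{eq:alg} satisfies
\[
\max_{\iota\in\mathcal P}\ \max_{(b,a)\in\mathcal A}\ \sum_{t=1}^T\big(b_{p_t,y_t}-a_{\iota(c_t),y_t}\big)\le O(N/K).
\]
The same holds for an implementation that uses $T^{O(1)}$ operations on real numbers.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:response}, for every $\theta$ some $p$ has $\sum_y\theta_y\Phi_t(p,y)\le e^{4\eta\gamma}\Phi_{t-1}$. By the minimax theorem, the value of the game in \eqref{eq:alg} obeys the same bound. Thus $e^{-4\eta\gamma t}\Phi_t$ is a supermartingale starting at $1$. With probability at least $1-\delta$, we have $\Phi_T\le e^{4\eta\gamma T}/\delta$.

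Fix $\iota$ and $w\in\mathcal A$, and let $F(w)$ be the sum in the statement. The function $F$ is linear, and $\eta|F|\le T$ on $\mathcal A$. The set $(1-1/T)w+\mathcal A/T$ occupies a fraction $T^{-k}$ of $\mathcal A$, and on it $\eta F\ge\eta F(w)-2$. Hence $\Phi_T\ge|\mathcal P|^{-1}T^{-k}e^{\eta F(w)-2}$, which gives
\begin{equation}\label{eq:final}
F(w)\le4\gamma T+K^3\big(k\log T+\log(|\mathcal P|/\delta)+2\big)=O\big(N/K+N/K^2+K^4\big).
\end{equation}
This is $O(N/K)$, since $N\ge K^7$.

For the running time we use log-concave integration \citep{LV06}. Consider a convex body in $\R^k$, given by a membership oracle, that contains a known ball of radius $r$ and has diameter at most $R$. Consider also a concave function $g$ on it with oscillation at most $G$. The integral of $e^g$ can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta'$, in time polynomial in $k$, $R/r$, $G$, $1/\epsilon$ and $\log(1/\delta')$.

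Up to a common factor, each $\Phi_t(p,y)$ is a sum of $|\mathcal P|$ such integrals. Estimate all of them with $\epsilon=1/(2T)$ and total failure probability $\delta/2$, and solve \eqref{eq:alg} for the estimates by linear programming. All parameters are $T^{O(1)}$, because $\log(1/\delta)\le K\le T$. Until an estimate fails, the supermartingale inequality holds with an extra factor $(1+\epsilon)/(1-\epsilon)$ per round. The product of these factors is $O(1)$, so Markov's inequality at level $\delta/2$ again gives the bound $O(N/K)$.
\end{proof}

\section{Calibeating}\label{sec:calibeating}

We can now combine the pieces.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a constant $C$ such that the following holds. Let $1\le N\le T$ and $\delta\in(0,1)$, and suppose that
\[
K=\big(N/T^{(d-1)/(d+1)}\big)^{1/7}\ge C\log(2T/\delta).
\]
Then there is a polynomial-time forecaster such that, against any adaptive adversary, with probability at least $1-\delta$,
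\[
\Reg\le\Big(1+\frac CK\Big)V_{N,T}(\ell)\qquad\text{simultaneously for all proper losses }\ell.
\]
\end{theorem}

\begin{proof}
Work on the event of Proposition~\ref{prop:tables}, which does not depend on the loss. Take any proper loss, scaled so that $v(n)=1$. Apply Lemma~\ref{lem:cells} to the realized sequence to obtain $\iota$ and $x_1,\dots,x_M$. By Lemma~\ref{lem:member}, the tables $b_p=\ell(p)$ and $a_i=a^\star(x_i)$ belong to $\mathcal A$. Therefore
\[
\sum_t\ell(p_t,y_t)\le\sum_ta^\star_{y_t}(x_{\iota(c_t)})+O(N/K)\le\sum_BH(S_B)+N+O(N/K).
\]
Since $N^{-1/3}\le1/K$, Proposition~\ref{prop:value} gives $V_{N,T}(\ell)\ge(1-O(1/K))N$.
\end{proof}

Two further guarantees cost nothing to first order.

\begin{corollary}\label{cor:ext}
Under the assumptions of Theorem~\ref{thm:main}, suppose that there are $J$ reference forecasters with $N$ bins each, where $\log J\le N/K^4$. There is a forecaster, running in time polynomial in $T$ and $J$, for which both of the following hold with probability at least $1-\delta$.
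\begin{enumerate}
\item[(i)] For every proper loss, its calibeating regret against each reference forecaster is at most $(1+O(1/K))V_{N,T}(\ell)$.
\item[(ii)] For every proper loss with $\sup\ell\le K\sup_{\Delta_d}H$, its own calibration score is $O(V_{N,T}(\ell)/K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let the average defining $\Phi_t$ range over $J|\mathcal P|+1$ rules for choosing the row of $a$. There is one rule for each reference forecaster and each $\iota$, applied to the states of that forecaster. The last rule chooses the row indexed by $p_t$ itself; we enlarge $M$ to $|\mathcal G|$ if needed. Lemma~\ref{lem:response} holds for all rows at once, so the supermartingale argument is unchanged. The bound \eqref{eq:final} grows by at most $K^3\log(2J)=O(N/K)$, which proves (i).

For (ii), scale the loss so that $v(n)=1$, which gives $\sup\ell\le K$. Use the last rule. In row $p$, put the loss vector of the empirical outcome frequency over the rounds with $p_t=p$, or any loss vector if there are no such rounds. Lemma~\ref{lem:member} applies, and the sum in Proposition~\ref{prop:tables} is the calibration score.
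\end{proof}

The next theorem shows that both the number of bins and the pooling are needed. Call a forecaster \emph{bin-wise} if its forecasts in a bin depend on past outcomes only through those of that bin. The reductions of \citet{FGM26} and \citet{CHJL26} from calibeating to regret minimization produce bin-wise forecasters.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $\epsilon>0$. There is $c>0$ such that the following statements hold whenever $T/N$ is sufficiently large.
\begin{enumerate}
\item[(i)] If $N\le T^{(d-1)/(d+1)-\epsilon}$, then for every forecaster there are a Lipschitz proper loss and a fixed sequence with $\E\,\Reg\ge c\log\log T\cdot V_{N,T}(\ell)>0$.
\item[(ii)] For every $N$ and every bin-wise forecaster, the same holds with $\log\log(T/N)$ in place of $\log\log T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It also explains the threshold. A bin with $n$ rounds locates its outcome distribution to accuracy $n^{-1/2}$, so the simplex has room for about $n^{(d-1)/2}$ distinguishable distributions. With polynomially fewer bins than this, the adversary gives each bin its own region of the simplex, and no bin can learn from another. The equation $N=n^{(d-1)/2}$ is exactly $N=T^{(d-1)/(d+1)}$.

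\begin{corollary}[Phase transition]
For fixed $d\ge2$ and $\beta\in[0,1]$,
\[
\lim_{T\to\infty}\Price(\lceil T^\beta\rceil,T)=
\begin{cases}1&\text{if }\beta>(d-1)/(d+1),\\ \infty&\text{if }\beta<(d-1)/(d+1).\end{cases}
\]
\end{corollary}

\begin{proof}
For the first case, apply Theorem~\ref{thm:main} with $\delta=T^{-2}$. The regret never exceeds $C_0K^2Tv(n)$, so the failure event adds only $O(v(n))$ to its expectation. The second case is Theorem~\ref{thm:lower}(i).
\end{proof}

\section{Proof of Lemma~\ref{lem:cells}}\label{sec:cells}

Rounding the state to a fixed grid does not work, because an adversary can cross one cell boundary repeatedly. We average over shifts of the grid instead. The rounding error then acts like a perturbation that stays fixed for long stretches, so the potential $U$ still telescopes. The total count can be rounded much more coarsely than the individual counts, because $H$ is homogeneous. This saves one dimension.

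\paragraph{The rounding.}
Let $\{z\}$ denote the fractional part of $z$. For $c\in\mathbb Z_+^d$, put $h_j(c)=K^{-3}2^{\lfloor\log_2c_j\rfloor/2}$ if $c_j\ge1$, and $h_j(c)=0$ otherwise. For a shift $u=(u_0,\dots,u_d)\in[0,1)^{d+1}$ and $c_j\ge1$, define
\begin{gather*}
\rho_u(c)=\exp\big(-\{K\log|c|+u_0\}/K\big),\qquad
I_j(c)=\big\lfloor\rho_u(c)\,c_j/h_j(c)+u_j\big\rfloor,\\
R_u(c)_j=h_j(c)\big(I_j(c)+\tfrac12-u_j\big).
\end{gather*}
If $c_j=0$, put $I_j(c)=R_u(c)_j=0$. For $c_j\ge1$ we can also write
\begin{equation}\label{eq:round}
R_u(c)_j=\rho_u(c)\,c_j+h_j(c)\Big(\tfrac12-\big\{\rho_u(c)\,c_j/h_j(c)+u_j\big\}\Big).
\end{equation}
Since $1/2\le\rho_u(c)\le1$, it follows that $R_u(c)\in\R_+^d$ and $|R_u(c)|\le2|c|$. Place two states in the same cell when they have the same pair $(h(c),I(c))$. Then $R_u$ is constant on cells, and its values will be the points $x_i$. Unused indices get $x_i=0$.

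\paragraph{Counting cells.}
Fix $u$ and the vector $h(c)\ne0$. Let $k_j=\lfloor\log_2c_j\rfloor$ for $c_j\ge1$, and let $k_{j^*}$ be the largest of these. Then $2^{k_{j^*}}\le|c|<d\,2^{k_{j^*}+1}$. Hence
\[
\rho_u(c)|c|=\exp\big((\lfloor K\log|c|+u_0\rfloor-u_0)/K\big)
\]
takes $O(K)$ values. Each $I_j$ with $j\ne j^*$ takes $O(K^32^{k_j/2})$ values, or one value if $c_j=0$. Together these determine $\rho_u(c)c_{j^*}$ to within $d\,h_{j^*}(c)$, leaving $O(1)$ values for $I_{j^*}$. Now sum the geometric series over $k_j\le k_{j^*}\le\log_2L$, and over $j^*$. The number of cells is
\[
O\big(K(K^6L)^{(d-1)/2}\big)=O\big(K(K^7n)^{(d-1)/2}\big)=O(N/K^6),
\]
where the last step is \eqref{eq:K}.

\paragraph{Counting partitions.}
The range of $u_0$ splits into at most $L$ intervals on which all the integers $\lfloor K\log|c|+u_0\rfloor$ are constant. On each interval, $\rho_u(c)$ is a constant multiple of $e^{-u_0/K}$. In the coordinates $(e^{-u_0/K},u_1,\dots,u_d)$, the integers $I_j(c)$ therefore change only across $T^{O(1)}$ hyperplanes. In fixed dimension, such an arrangement has $T^{O(1)}$ faces, which can be listed in polynomial time. Let $\mathcal P$ contain one numbering of the cells for each face.

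\paragraph{The cost of a perturbation.}
Let $\xi$ be uniform on $[-\frac12,\frac12]^d$. We claim that for $1/2\le\rho\le1$ and $0<|c|\le L$,
\begin{equation}\label{eq:gap}
\E_\xi U\big(\rho c+h(c)\odot\xi\big)\le U(\rho c)+O(K^{-2}).
\end{equation}
Put $x=\rho c$, $\mu=4dK^{-3}\le1$ and $z=h(c)\odot\xi/\mu$. Then $|z_j|\le\sqrt{c_j}/(8d)\le s(x_j)/(4d)$. The point $x+z$ is the average of the $d$ points $x+dz_j\e_j$. So Lemma~\ref{lem:flat} and convexity give $D(x+z,x)\le v(L)\le2K$. By \eqref{eq:U} and $\E z=0$,
\[
\E U(x+z)-U(x)\le W+H(x)-\E H(x+z)=W+\E D(x+z,x)\le1+2K.
\]
Since $U$ is convex, $\E U(x+\mu z)-U(x)\le\mu(1+2K)$, which proves \eqref{eq:gap}.

\paragraph{Telescoping.}
Fix the sequence of bins and outcomes, and let $u$ be uniform. By \eqref{eq:round}, for each fixed $c$ the vector $R_u(c)$ has the same law as $\rho c+h(c)\odot\xi$. Here $\rho=e^{-\xi_0/K}$, with $\xi_0$ uniform on $[0,1]$ and independent of $\xi$. The law of $(\rho,\xi)$ does not depend on $c$. By linearity of expectation, we may therefore use one pair $(\rho,\xi)$ for all rounds when computing $\E_u\sum_ta^\star_{y_t}(R_u(c_t))$.

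Consider one run. Number its outcomes $y_1,\dots,y_m$, and let $c^0=0,c^1,\dots,c^m$ be its successive counts. Put
\[
w_i=\rho c^i+h(c^i)\odot\xi,\qquad w_i'=w_{i-1}+\rho\,\e_{y_i}=\rho c^i+h(c^{i-1})\odot\xi.
\]
Since $U$ is convex and $\rho\le1$, we have $\rho\,(a^\star_{y_i}(w_{i-1})-\lambda)\le U(w_{i-1})-U(w'_i)$. Summing gives
\[
\rho\sum_{i=1}^m\big(a^\star_{y_i}(w_{i-1})-\lambda\big)\le U(0)-U(w_m)+\sum_{i=1}^m\big(U(w_i)-U(w'_i)\big).
\]
Take expectations over $\xi$. By Jensen's inequality and \eqref{eq:U}, the first two terms contribute at most $W+\rho H(c^m)$. A term of the last sum vanishes unless $h(c^i)\ne h(c^{i-1})$. Counts only increase, so this happens at most $d(1+\log_2L)=O(K)$ times. Each such term has expectation at most $O(K^{-2})$, by \eqref{eq:gap} and $\E_\xi U(w_i')\ge U(\rho c^i)$. Dividing by $\rho\ge e^{-1/K}$ and using $W\le1$,
\[
\E\sum_{i=1}^ma^\star_{y_i}(w_{i-1})\le\lambda m+H(c^m)+W+O(1/K).
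\]
Finally, sum over the at most $(1+1/K)N$ runs. By superadditivity, the entropies of the runs of bin $B$ add up to at most $H(S_B)$. With $\lambda T+NW=N$, we obtain
\[
\E_u\sum_{t=1}^Ta^\star_{y_t}(R_u(c_t))\le\sum_BH(S_B)+N+O(N/K).
\]
Some shift does at least as well as the average, and this proves the lemma.\qed

\section{Discussion}\label{sec:discussion}

For a known loss, nothing is lost to first order by treating the bins separately. For an unknown loss, separate treatment costs an unbounded factor, while pooling removes the cost entirely once $N$ passes $T^{(d-1)/(d+1)}$. Some randomization is needed for this when $N=o(T)$, since deterministic forecasters have linear regret under the 0-1 loss.

Several questions remain. We have located the critical exponent, but not the behavior inside the window $N=T^{(d-1)/(d+1)+o(1)}$, nor the exact order of the price below it. The losses in Theorem~\ref{thm:lower} depend on the horizon, so that theorem concerns guarantees that are uniform over losses. Our forecaster is given $N$ and $T$, and its running time is a polynomial whose degree grows with $d$. We have also not optimized the power of $K$ or the constants. A practical forecaster that pools bins through their counts, and keeps the leading constant one, would be a natural next step.

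\appendix

\section{Proof of the lower bound in Proposition~\ref{prop:value}}\label{app:value}

\begin{lemma}\label{lem:cut}
Let $L\ge1$ be an integer. If some episode has length at most $m$ and gain $g\ge0$, then some episode with $\tau\le L$ has length at most $m$ and gain at least $g/(1+m/L)$.
\end{lemma}

\begin{proof}
Cut the episode into consecutive blocks of $L$ rounds, numbered from $0$. Call block $k$ present if $k=0$ or $\tau>kL$. This event lies in $\mathcal F_{kL}$; let $w_k$ be its probability. Conditioned on being present, block $k$ is an episode of at most $L$ rounds, with some length $m_k$ and gain $g_k$. We have $\sum_kw_km_k\le m$, and $\sum_kw_kg_k\ge g$ by superadditivity. Also $1\le\sum_kw_k\le1+m/L$. Mix these episodes with probabilities proportional to $w_k$.
\end{proof}

Take an episode of length at most $n$ and gain $g\ge0$. Apply the lemma with $L=\lceil nN^{1/3}\rceil\le2nN^{1/3}$, obtaining an episode with gain $g'\ge g/(1+N^{-1/3})$. Play independent copies of it in bins $1,\dots,N-1$, one after another. Start copy $i$ only if $\tau_1+\dots+\tau_{i-1}\le T-L$. Put all remaining rounds in bin $N$ with a constant outcome; that bin contributes nonnegative regret.

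In a round of a copy, the conditional expected loss of any forecaster is at least $H(\theta_t)$. Whether copy $i$ starts is independent of that copy. Hence the expected regret is at least $g'$ times the expected number of copies started.

Each $\tau_j$ has mean at most $n$ and variance at most $Ln$. For $i\le N-3N^{2/3}$, Chebyshev's inequality shows that copy $i$ fails to start with probability at most $2N^{4/3}/(N-i-2N^{1/3})^2$. These bounds sum to $O(N^{2/3})$. So $N-O(N^{2/3})$ copies start in expectation. The sequence is drawn independently of the forecaster, and letting $g\to v(n)$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation in this appendix is local. We put $n=\lfloor T/N\rfloor$, norms are Euclidean, and constants may depend on $d$ and $\epsilon$. We do not rescale the losses.

\subsection{The losses}

Let $J=N$ for part (i). For part (ii), let $J=1$ and take $\epsilon=1/2$. Using the first $d-1$ coordinates, choose axis-parallel cubes $Q_1,\dots,Q_J$ of side $h=c_0J^{-1/(d-1)}$ inside $\{p\in\Delta_d:\min_jp_j\ge1/(2d)\}$, at mutual distance at least $5h$. This is possible for a small constant $c_0$. In both parts, $nh^2\ge n^\epsilon$ for large $n$. For part (i), this follows from $nh^2=\Omega(TN^{-(d+1)/(d-1)})$. Define
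\[
\sigma(r)=\log\big(e^4+n\min\{r,h\}^2\big),\qquad\Gamma=\sigma(h)=\Theta(\log n).
\]
Then $4\le\sigma\le\Gamma$ and $0\le r\sigma'(r)\le2$. Consequently $r/\sigma(r)$ is increasing and $\sigma(3r)\le2\sigma(r)$.

Given centers $\vartheta_i\in Q_i$, let $\varrho(x)$ be the distance from $x$ to the nearest center, and put
\[
\psi(x)=\frac{\|x\|^2}\Gamma+\sum_{i=1}^J\int_0^{\|x-\vartheta_i\|}2r\Big(\frac1{\sigma(r)}-\frac1\Gamma\Big)\,dr.
\]
The $i$th summand is constant outside the ball of radius $h$ around $\vartheta_i$, and these balls are disjoint. The gradient of $\psi$ is Lipschitz. Off the boundaries of the balls, the Hessian has eigenvalues $2/\sigma(r)$ and $2/\sigma(r)-2r\sigma'(r)/\sigma(r)^2$, where $r=\varrho(x)$. These lie in $[1/\sigma(r),2/\sigma(r)]$.

So $\psi$ is strictly convex. With $D$ denoting its Bregman divergence, $\ell(p,y)=D(\e_y,p)$ is a Lipschitz, strictly proper loss, and $\ip\theta{\ell(p)-\ell(\theta)}=D(\theta,p)$. Uniform i.i.d.\ outcomes show that $V_{N,T}(\ell)>0$.

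\begin{lemma}\label{lem:curv}
Let $\theta,z\in\Delta_d$, $r=\|\theta-z\|$ and $\bar\sigma=\sigma(\varrho(z)+r)$. Then
\[
\min\{D(\theta,z),D(z,\theta)\}\ge\frac{r^2}{2\bar\sigma},\qquad\|\nabla\psi(z)-\nabla\psi(\theta)\|\le\frac{14r}{\bar\sigma}.
\]
\end{lemma}

\begin{proof}
On the segment from $z$ to $\theta$ we have $\varrho\le\varrho(z)+r$, which gives the first bound. If $r\le\varrho(z)/2$, then $\varrho\ge(\varrho(z)+r)/3$ on the segment, so the Hessian has norm at most $4/\bar\sigma$ there. Otherwise $\varrho(z)+r\le3r$. For $x\in\{z,\theta\}$ we then have
\[
\|\nabla\psi(x)-2x/\Gamma\|\le2\varrho(x)/\sigma(\varrho(x))\le6r/\bar\sigma,
\]
and the triangle inequality finishes the proof.
\end{proof}

\subsection{A forecaster who knows the loss has constant regret per bin}

\begin{lemma}\label{lem:const}
For every choice of centers, $v(n)=O(1)$. Hence $V_{N,T}(\ell)\le Nv(T/N)\le2Nv(n)=O(N)$.
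\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cut}, it suffices to bound the gain of an episode with $\tau\le n$. Let $\mathcal Z$ be a maximal $n^{-1/2}$-separated subset of $\Delta_d$, so that $\log|\mathcal Z|=O(\Gamma)$. For $z\in\mathcal Z$ and $t\le\tau$, put $D_t(z)=D(\theta_t,z)$, $g_t=\nabla\psi(z)-\nabla\psi(\theta_t)$ and
\[
X_t(z)=\ell(\theta_t,Y_t)-\ell(z,Y_t)=\ip{g_t}{\e_{Y_t}-\theta_t}-D_t(z).
\]
Set these quantities to zero for $t>\tau$. The Hessian of $\psi$ has norm at most $1/2$, so restricting the best constant forecast to $\mathcal Z$ costs at most $1$. The gain is therefore at most $1+\E\max_z\sum_tX_t(z)$.

Hoeffding's lemma gives, for $\eta>0$,
\begin{equation}\label{eq:mgf}
\log\E\big[e^{\eta(X_t(z)+D_t(z)/2)}\,\big|\,\mathcal F_{t-1}\big]\le\eta^2\|g_t\|^2/4-\eta D_t(z)/2.
\end{equation}
By Lemma~\ref{lem:curv}, this is nonpositive when $\eta\le\bar\sigma_t/200$, where $\bar\sigma_t=\sigma(\varrho(z)+\|\theta_t-z\|)$. We also use the following consequence of Jensen's inequality. For random variables $A_z$ and numbers $\beta\ge0$ and $\eta_z\ge\eta_0>0$,
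\begin{equation}\label{eq:max}
\E\max_z(A_z)_+\le\beta+\frac1{\eta_0}\log\Big(1+\sum_ze^{-\beta\eta_z}\,\E e^{\eta_zA_z}\Big).
\end{equation}

\emph{Early rounds.} Let $n_0=\lceil ne^{-\Gamma/2}\rceil\le2ne^{-\Gamma/2}$, and take $\eta=\Gamma/800$. If $\bar\sigma_t\ge\Gamma/4$, then \eqref{eq:mgf} is nonpositive. Otherwise $\|g_t\|^2\le\|\theta_t-z\|^2\le e^{\Gamma/4}/n$. The bounds \eqref{eq:mgf} for $t\le n_0$ thus sum to at most $\Gamma^2e^{-\Gamma/4}=O(1)$. By \eqref{eq:max} with a large constant $\beta$, the variable
\[
Z_0=\max_z\Big(\sum_{t\le n_0}\big(X_t(z)+D_t(z)/2\big)\Big)_+
\]
has expectation $O(1)$. If $\tau\le n_0$, then $\max_z\sum_tX_t(z)\le Z_0$.

\emph{Later rounds.} Condition on $\mathcal F_{n_0}$, on the event $\tau>n_0$. Let $\hat\theta$ be the average of $\theta_1,\dots,\theta_{n_0}$, and put $P_z=n_0\|z-\hat\theta\|^2/(4\Gamma)$. Lemma~\ref{lem:curv} and convexity give $\sum_{t\le n_0}D_t(z)/2\ge P_z$. Hence
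\[
\sum_tX_t(z)\le Z_0+A_z,\qquad\text{where }A_z=\sum_{t>n_0}X_t(z)-P_z.
\]
Take $\eta_z=\sigma(\varrho(z))/200\ge1/50$. By \eqref{eq:mgf}, $\E[e^{\eta_zA_z}\mid\mathcal F_{n_0}]\le e^{-P_z/50}$. In view of \eqref{eq:max}, it remains to show that for a large constant $\beta$,
\[
\sum_{z\in\mathcal Z}\exp\big(-\beta\sigma(\varrho(z))/200-P_z/50\big)=O(1).
\]
We split the sum into three parts.
\begin{itemize}
\item Points with $\|z-\hat\theta\|\ge h$ have $P_z=\Omega(e^{\Gamma/2}/\Gamma)$. Since $\log|\mathcal Z|=O(\Gamma)$, they contribute $O(1)$.
\item Points with $\varrho(z)\ge h$ contribute at most $|\mathcal Z|e^{-\beta\Gamma/200}\le1$.
\item Every other point is within $h$ of a center that is within $2h$ of $\hat\theta$. There is at most one such center $\vartheta$. These points contribute at most $\sum_z(e^4+n\|z-\vartheta\|^2)^{-\beta/200}$. This is $O(1)$ for $\beta\ge200d$, because $\mathcal Z$ is $n^{-1/2}$-separated.\qedhere
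\end{itemize}
\end{proof}

\subsection{A forecaster who does not know the loss pays more}

Draw the centers independently and uniformly from their cubes. Fix a schedule that gives each bin at least $n$ rounds. In part (i), draw the outcomes of bin $i$ independently from $\vartheta_i$. In part (ii), draw the outcomes of all bins independently from $\vartheta_1$.

Fix a bin, with center $\vartheta$ in cube $Q$, and let $p$ be the $t$th forecast made in that bin. In both parts, $p$ depends on $\vartheta$ only through $t-1$ independent samples from $\vartheta$. The best constant forecast in hindsight is at least as good as $\vartheta$. So the expected regret in the bin is at least the sum over $t$ of
\[
\E D(\vartheta,p)\ge\E\frac{\|p-\vartheta\|^2}{2\sigma(\|p-\vartheta\|)},
\]
where we used Lemma~\ref{lem:curv} with $z=\vartheta$.

We bound this term by Le Cam's two-point method. Let $h^{-2}\le t\le n$, $\alpha=(8dt)^{-1/2}\le h/2$ and $w=\alpha(\e_1-\e_d)$. If $\vartheta$ and $\vartheta+w$ both lie in $Q$, their Kullback--Leibler divergence is at most their $\chi^2$ divergence, and hence at most $4d\alpha^2=1/(2t)$. By Pinsker's inequality, the two laws of $t-1$ samples are within total variation distance $1/2$. No forecast is within $\alpha/2$ of both parameters. So the two probabilities of missing the true parameter by at least $\alpha/2$ sum to at least $1/2$.

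At least half of the points $\vartheta\in Q$ have $\vartheta+w\in Q$. Averaging over them gives $\Pr(\|p-\vartheta\|\ge\alpha/2)\ge1/8$. Since $r^2/\sigma(r)$ is increasing, the expected regret in the bin is
\[
\Omega\Big(\sum_{h^{-2}\le t\le n}\frac1{t\log(e^4+n/t)}\Big)
=\Omega\Big(\sum_{k=1}^{\lfloor\log_2(nh^2)\rfloor}\frac1k\Big)=\Omega(\log\log n).
\]
The first equality groups the rounds according to $2^{k-1}\le n/t<2^k$.

Summing over bins, some choice of centers and some fixed outcome sequence give $\E\,\Reg=\Omega(N\log\log n)$. By Lemma~\ref{lem:const}, $V_{N,T}(\ell)=O(N)$ for that loss. This proves part (ii). It also proves part (i), where $\log n=\Theta(\log T)$.\qed

\end{document}
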